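\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\hy}{\hat{\mathbf{y}}}
\newcommand{\hz}{\hat{\mathbf{z}}}
\newcommand{\col}{\mathrm{col}}
\allowdisplaybreaks

\title{A Short Convergence Proof for Gradient Tracking with Local Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents that minimize the average of their smooth non-convex
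costs by locally updated gradient tracking (LU-GT), communicating once every
$T$ iterations. Nguyen, Alghunaim, Yuan and Uribe proved an explicit $O(1/K)$
rate for this method. We give a short, self-contained proof of their theorem,
valid on its entire step-size range and with smaller constants. The idea is to
measure the length of the path that the iterates travel in one communication
round. The triangle inequality then reduces the consensus analysis to two
scalar recursions, with no eigendecomposition, matrix products or Lyapunov
function. The argument needs a single step-size condition, which the original
conditions imply.
\end{abstract}

\section{Introduction}\label{sec:intro}

When data are spread over a network, the agents holding them have to fit a
common model by exchanging messages with their neighbors. The standard
formulation is
\begin{equation}\label{eq:problem}
 \mathop{\text{minimize}}_{x\in\real^m}\quad
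 f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ has access to the smooth, possibly non-convex cost $f_i$.

Gradient tracking (GT)~\cite{xu,next,diging,quli} copes with differences among
the $f_i$ by giving each agent a running estimate of the average gradient. To
save messages, one can let the agents communicate only once every $T$
iterations. Nguyen, Alghunaim, Yuan and Uribe~\cite{lugt} named this method
LU-GT and bounded its convergence rate in terms of $T$, the smoothness constant
$L$ and the mixing rate $\lambda$. Their proof diagonalizes the mixing matrix,
stacks the consensus and tracking errors into one vector, and unrolls the
resulting block-matrix recursion. It takes five lemmas and a descent inequality
from~\cite{unified}, and it places two restrictions on one step size and four
on the other.

Several related analyses have appeared since. The closest result is that of Liu
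\emph{et al.}~\cite[Theorem~4.1]{kgt}, who treat periodic stochastic GT on
non-convex costs with a step size of order $(1-\lambda)^2/(LT)$. Huang \emph{et
al.}~\cite[Theorem~1]{flex} obtain a bound of the same shape as our
Theorem~\ref{thm:main} for a variant that evaluates all gradients of a round at
one snapshot point. Other stochastic variants and strongly convex costs are
studied in~\cite{ge,wu}. For general time-varying networks,
Alghunaim~\cite{onestep} avoids unrolling by constructing a time-varying
quadratic norm; that analysis assumes convexity and, for windows of length $T$,
step sizes of order $(1-\lambda)^2/(LT^2)$. We therefore claim no novelty for
the order of our rate or step size. What we offer is a simpler proof.

Our argument is a small-gain argument, a technique used for GT by Nedi\'c,
Olshevsky and Shi~\cite{diging}; see also~\cite{atc}. The descent inequality
and the summation of squared errors are standard~\cite{xu,xin,unified}. The
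ingredient that we have not seen elsewhere is the quantity around which the
loop is closed: the \emph{path length of one round}. The contributions are the
following.
\begin{itemize}
\item We replace the consensus analysis of~\cite{lugt} by two short lemmas. The
first uses the triangle inequality, and the second sums two scalar recursions.
\item We obtain a rate under one step-size condition
(Theorem~\ref{thm:main}) and deduce \cite[Theorem~1]{lugt} from it at full
strength (Theorem~\ref{thm:orig}).
\end{itemize}

Section~\ref{sec:alg} states the setting and both theorems.
Section~\ref{sec:prelim} separates the average from the disagreement, and
Section~\ref{sec:analysis} completes the proofs. Section~\ref{sec:example},
which the proofs do not use, shows that the step-size condition has the right
order.

\section{Assumptions, Algorithm and Main Result}\label{sec:alg}

All vector norms are Euclidean. For a stacked vector
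$\z=\col\{z_1,\dots,z_n\}\in\real^{mn}$, we denote its average and its
disagreement by
\[
 \bar z=\frac1n\sum_{i=1}^n z_i,\qquad \hz=\z-\one\otimes\bar z .
\]
We also write
\[
 \nabla\f(\x)=\col\{\nabla f_i(x_i)\}_{i=1}^n,\quad
 \overline{\nabla\f}(\x)=\frac1n\sum_{i=1}^n\nabla f_i(x_i).
\]
Let $W\in\real^{n\times n}$ be the mixing matrix and $\W=W\otimes I_m$. The
communication period is an integer $T\ge1$, called $T_{\rm o}$ in~\cite{lugt}.
Set $\W_k=\W$ if $T$ divides $k$, and $\W_k=\I$ otherwise. In this notation,
LU-GT is Algorithm~\ref{alg:lugt}.

\begin{algorithm}[t]
\caption{LU-GT \cite{lugt}}\label{alg:lugt}
\begin{algorithmic}[1]
\State Input: $x^0\in\real^m$, step sizes $\alpha,\eta>0$, integers $T,K\ge1$
\State $\x^0=\one\otimes x^0$, \ $\y^0=\alpha\nabla\f(\x^0)$
\For{$k=0,\dots,K-1$}
\State $\x^{k+1}=\W_k(\x^k-\eta\y^k)$
\State $\y^{k+1}=\W_k\big(\y^k+\alpha\nabla\f(\x^{k+1})-\alpha\nabla\f(\x^k)\big)$
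\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Mixing matrix]\label{ass:W}
$W$ is symmetric and doubly stochastic. Its eigenvalues are
$\lambda_1=1,\lambda_2,\dots,\lambda_n$, and
$\lambda\triangleq\max_{i\ge2}|\lambda_i|$.
\end{assumption}

\begin{assumption}[$L$-smoothness]\label{ass:L}
Every gradient $\nabla f_i$ is $L$-Lipschitz on $\real^m$, where $L>0$.
\end{assumption}

The bounds involve the initial gap and the initial heterogeneity,
\[
 \tilde f(x^0)=f(x^0)-f^*,\quad
 \zeta_0=\|\nabla\f(\x^0)-\one\otimes\overline{\nabla\f}(\x^0)\|^2 .
\]
We take $f^*=\inf f$ to be finite, since the bounds are vacuous otherwise.

\begin{theorem}[Convergence of LU-GT]\label{thm:main}
Suppose that Assumptions~\ref{ass:W} and~\ref{ass:L} hold with $\lambda<1$, and
that
\begin{equation}\label{eq:step}
 \gamma\triangleq\eta\alpha\le\frac{(1-\lambda)^2}{4LT}.
\end{equation}
Then, for every $K\ge1$, Algorithm~\ref{alg:lugt} satisfies
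\begin{multline}\label{eq:rate}
 \frac1K\sum_{k=0}^{K-1}
 \Big(\|\nabla f(\bar x^k)\|^2+\|\overline{\nabla\f}(\x^k)\|^2\Big)\\
 \le\frac{3\tilde f(x^0)}{\gamma K}
 +\frac{3\lambda\gamma^2L^2T^3\zeta_0}{nK(1-\lambda)^3}.
\end{multline}
The consensus error $\frac{L^2}{nK}\sum_{k=0}^{K-1}\|\hx^k\|^2$ obeys the same
bound.
\end{theorem}

The next statement is the main theorem of~\cite{lugt}. Its hypotheses divide by
$\lambda$ and by $T$, so they presuppose $\lambda>0$ and $T\ge1$.

\begin{theorem}[{\cite[Theorem~1]{lugt}}]\label{thm:orig}
Suppose that Assumptions~\ref{ass:W} and~\ref{ass:L} hold. Put
$\bar\lambda=(1+\lambda)/2$ and $\theta=\lambda(1+\eta T)^2$, and let
$\eta,\alpha>0$ satisfy $\theta<1$ and
\begin{align*}
 \eta&<\min\bigg\{1,\frac{1-\sqrt\lambda}{\sqrt\lambda\,(1+T)}\bigg\},\\
 \alpha&\le\min\Bigg\{\sqrt{\frac{(1-\lambda)(1-\theta)}{16L^2\lambda}},
 \sqrt{\frac{(\bar\lambda-\bar\lambda^2)\lambda(1-\theta)}{8L^2\eta^2T^2}},\\
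 &\hspace{2cm}
 \sqrt[4]{\frac{\lambda(1-\bar\lambda)^2(1-\theta)}{32L^4\eta^2T^2}},
 \frac1{2L}\Bigg\}.
\end{align*}
Then, for every $K\ge1$, the left-hand side of~\eqref{eq:rate} is at most
\begin{equation}\label{eq:orig}
 \frac{8\tilde f(x^0)}{\eta\alpha K}
 +\frac{4\alpha^2L^2T\zeta_0}{nK(1-\bar\lambda)^2}.
\end{equation}
\end{theorem}

\begin{rem}
With equality in~\eqref{eq:step} and $R$ communication rounds ($K=RT$), the
bound~\eqref{eq:rate} becomes
\[
 \frac{12L\tilde f(x^0)}{(1-\lambda)^2R}
 +\frac{3\lambda(1-\lambda)\zeta_0}{16\,nR},
\]
whatever the value of $T$. Theorem~\ref{thm:main} also covers exact averaging
($\lambda=0$), which Theorem~\ref{thm:orig} leaves out.
\end{rem}

\section{Preliminaries}\label{sec:prelim}

Fix $K$. We abbreviate $\delta=1-\lambda$ and $g^k=\overline{\nabla\f}(\x^k)$,
and we name the three sums to be bounded:
\begin{gather*}
 F=\sum_{k=0}^{K-1}\|\nabla f(\bar x^k)\|^2,\qquad
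 G=\sum_{k=0}^{K-1}\|g^k\|^2,\\
 E=\frac{L^2}{n}\sum_{k=0}^{K-1}\|\hx^k\|^2 .
\end{gather*}

\textbf{Average and Disagreement:}
The map $\z\mapsto\hz$ is an orthogonal projection, so $\|\hz\|\le\|\z\|$. By
Assumption~\ref{ass:W}, $\W$ preserves averages, commutes with this projection,
and satisfies
\begin{equation}\label{eq:mix}
 \|\W\hz\|\le\lambda\|\hz\| .
\end{equation}
Averaging the $\y$-update shows that $\bar y^k-\alpha g^k$ does not depend on
$k$, and it vanishes at $k=0$. Averaging the $\x$-update therefore gives
\begin{equation}\label{eq:avg}
 \bar x^{k+1}=\bar x^k-\gamma g^k .
\end{equation}
Projecting the two updates, and using Assumption~\ref{ass:L} in the second,
gives
\begin{align}
 \hx^{k+1}&=\W_k\hx^k-\eta\W_k\hy^k,\label{eq:x}\\
 \|\hy^{k+1}\|&\le\|\W_k\hy^k\|+\alpha L\|\x^{k+1}-\x^k\|.\label{eq:y}
\end{align}
Initially, $\hx^0=0$ and $\|\hy^0\|=\alpha\sqrt{\zeta_0}$.

\textbf{Descent of the Average:}
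Since $f$ is $L$-smooth, \eqref{eq:avg} implies
\begin{align*}
 f(\bar x^{k+1})-f(\bar x^k)
 &\le-\gamma\langle\nabla f(\bar x^k),g^k\rangle
      +\tfrac{\gamma^2L}{2}\|g^k\|^2\\
 &=-\tfrac\gamma2\|\nabla f(\bar x^k)\|^2
   -\tfrac\gamma2(1-\gamma L)\|g^k\|^2\\
 &\quad+\tfrac\gamma2\|\nabla f(\bar x^k)-g^k\|^2 .
\end{align*}
The vector $\nabla f(\bar x^k)-g^k$ is the average of the vectors
$\nabla f_i(\bar x^k)-\nabla f_i(x_i^k)$, so its squared norm is at most
$\frac{L^2}{n}\|\hx^k\|^2$. Summing over $k$ yields
\begin{equation}\label{eq:descent}
 F+(1-\gamma L)G\le\frac{2\tilde f(x^0)}{\gamma}+E .
\end{equation}
It remains to bound $E$.

\section{Analysis on Convergence of Algorithm~\ref{alg:lugt}}
\label{sec:analysis}

By~\eqref{eq:y}, the trackers can move apart only in proportion to the distance
that $\x^k$ travels. A single step of $\x^k$ can be of the order of the
consensus error, but by~\eqref{eq:x} this contribution occurs only once per
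round. We therefore add up the step lengths of a round before taking any
squares.

For $0\le r<\lceil K/T\rceil$, let round $r$ be the set of iterations
\[
 \mathcal I_r=\{k:\ rT\le k<\min\{(r+1)T,K\}\}.
\]
Sums over $r$ always run over these rounds. By~\eqref{eq:avg}, the path lengths
of $\x^k$ and of $\one\otimes\bar x^k$ in round $r$ are
\[
 D_r=\sum_{k\in\mathcal I_r}\|\x^{k+1}-\x^k\|,\qquad
 C_r=\gamma\sqrt n\sum_{k\in\mathcal I_r}\|g^k\| .
\]
Starting from $Y_{-1}=\alpha\sqrt{\zeta_0}$ and $X_{-1}=0$, define the numbers
\begin{equation}\label{eq:XY}
 Y_r=\lambda Y_{r-1}+\alpha LD_r,\qquad
 X_r=\lambda X_{r-1}+\eta TY_r .
\end{equation}
Lemma~\ref{lem:round} shows that they dominate the two disagreements and, in
turn, control $D_r$. Lemma~\ref{lem:cons} closes this loop.

\begin{lemma}[One Round]\label{lem:round}
Under Assumptions~\ref{ass:W} and~\ref{ass:L}, we have $\|\hy^{k+1}\|\le Y_r$
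and $\|\hx^{k+1}\|\le X_r$ for all $k\in\mathcal I_r$. Moreover,
\begin{equation}\label{eq:path}
 D_r\le X_{r-1}+X_r+C_r .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $r$. The round starts with $\|\hy^{rT}\|\le Y_{r-1}$ and
$\|\hx^{rT}\|\le X_{r-1}$, by the initialization if $r=0$ and by the induction
hypothesis otherwise. Its first iteration has $\W_k=\W$, and all the others
have $\W_k=\I$.

By~\eqref{eq:mix}, $\|\W\hy^{rT}\|\le\lambda Y_{r-1}$. Adding up~\eqref{eq:y}
then gives
\[
 \|\hy^{k+1}\|\le\lambda Y_{r-1}+\alpha LD_r=Y_r,\qquad k\in\mathcal I_r .
\]
These two bounds also show that $\|\W_k\hy^k\|\le Y_r$ for all
$k\in\mathcal I_r$.

By~\eqref{eq:x}, the motion of $\hx$ during the round thus consists of one
jump, from $\hx^{rT}$ to $\W\hx^{rT}$, followed by at most $T$ steps of length
at most $\eta Y_r$. The jump ends at a point of norm at most $\lambda X_{r-1}$,
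so its length is at most $(1+\lambda)X_{r-1}$. Hence
$\|\hx^{k+1}\|\le\lambda X_{r-1}+\eta TY_r=X_r$, and
\begin{align*}
 \sum_{k\in\mathcal I_r}\|\hx^{k+1}-\hx^k\|
 &\le(1+\lambda)X_{r-1}+\eta TY_r\\
 &=X_{r-1}+X_r .
\end{align*}
Since $\x^k=\hx^k+\one\otimes\bar x^k$, adding $C_r$ gives~\eqref{eq:path}.
\end{proof}

\begin{lemma}[Consensus Inequality]\label{lem:cons}
Under the hypotheses of Theorem~\ref{thm:main},
\[
 E\le2H+\frac G{64},\qquad\text{where }
 H\triangleq\frac{\lambda\gamma^2L^2T^3\zeta_0}{n\delta^3}.
\]
\end{lemma}

\begin{proof}
If $p_r=\lambda p_{r-1}+q_r$, then convexity of the square gives
$p_r^2\le\lambda p_{r-1}^2+q_r^2/\delta$. Summing and rearranging,
\[
 \sum_r p_r^2\le\frac\lambda\delta\,p_{-1}^2+\frac1{\delta^2}\sum_r q_r^2 .
\]
Apply this to both recursions in~\eqref{eq:XY}:
\begin{align*}
 S\triangleq\sum_rX_r^2
 &\le\frac{\eta^2T^2}{\delta^2}\sum_rY_r^2\\
 &\le\frac{\lambda\gamma^2T^2\zeta_0}{\delta^3}
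   +\Big(\frac{\gamma LT}{\delta^2}\Big)^2\sum_rD_r^2 .
\end{align*}
The coefficient of the last sum is at most $1/16$ by~\eqref{eq:step}.
By~\eqref{eq:path}, $D_r^2\le4X_{r-1}^2+4X_r^2+2C_r^2$. As $X_{-1}=0$, this
gives $\sum_rD_r^2\le8S+2\sum_rC_r^2$. Finally,
$\sum_rC_r^2\le n\gamma^2TG$ by Cauchy--Schwarz. Therefore
\[
 S\le\frac{\lambda\gamma^2T^2\zeta_0}{\delta^3}
   +\frac S2+\frac{n\gamma^2T}{8}\,G .
\]
Lemma~\ref{lem:round} and $\hx^0=0$ give $E\le L^2TS/n$. Solving the last
display for $S$, we get $E\le2H+(\gamma LT)^2G/4$, and $\gamma LT\le1/4$
by~\eqref{eq:step}.
\end{proof}

Both theorems now follow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert Lemma~\ref{lem:cons} into~\eqref{eq:descent}. Since
$1-\gamma L-\frac1{64}\ge\frac34-\frac1{64}\ge\frac23$, we obtain
\[
 F+G\le\frac{3\tilde f(x^0)}{\gamma}+3H .
\]
Division by $K$ gives~\eqref{eq:rate}. If $B$ denotes the right-hand side
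above, then also $E\le2H+G/64\le\frac23B+\frac1{64}B\le B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orig}]
We first check~\eqref{eq:step}. Put $u=\eta T$ and $s=\gamma LT=\alpha Lu$, so
that \eqref{eq:step} reads $16s^2\le\delta^4$. From $\theta=\lambda(1+u)^2<1$
we get $\lambda<1$ and
\begin{equation}\label{eq:budget}
 \lambda u+\lambda u+(1-\theta)\le\delta .
\end{equation}
Since $\bar\lambda-\bar\lambda^2\le1-\bar\lambda=\delta/2$, the first two
restrictions on $\alpha$ give, respectively,
\[
 16s^2\le\frac{\delta\,(\lambda u)^2(1-\theta)}{\lambda^3},\qquad
 16s^2\le\delta\lambda(1-\theta).
\]
If $\lambda\ge1/3$, use the first inequality. By~\eqref{eq:budget} and the
AM--GM inequality,
$(\lambda u)^2(1-\theta)\le(\delta/3)^3\le\lambda^3\delta^3$. If $\lambda<1/3$,
use the second, together with $\lambda\le4/9\le\delta^2$ and
$1-\theta\le\delta$. In both cases $16s^2\le\delta^4$, so
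Theorem~\ref{thm:main} applies.

Next, $\theta<1$ gives $\sqrt\lambda\,u<1-\sqrt\lambda\le\delta$. Thus
$\lambda\gamma^2T^2=\alpha^2\lambda u^2\le\alpha^2\delta^2$, and the right-hand
side of~\eqref{eq:rate} is at most
\begin{equation}\label{eq:better}
 \frac{3\tilde f(x^0)}{\eta\alpha K}
 +\frac{3\alpha^2L^2T\zeta_0}{nK(1-\lambda)} .
\end{equation}
This is at most~\eqref{eq:orig}, because
$3/\delta\le16/\delta^2=4/(1-\bar\lambda)^2$.
\end{proof}

\begin{rem}
Symmetry of $W$ was used only to obtain~\eqref{eq:mix}. The proof of
Theorem~\ref{thm:main} is unchanged if each round has its own doubly stochastic
matrix $W$, symmetric or not, with
$\|W-\frac1n\one\one^{\mathsf T}\|_2\le\lambda$.
\end{rem}

\section{An Exact Example}\label{sec:example}

The short proof loses only a constant factor in the step size needed for
consensus. We show this by a mode-by-mode calculation, of a kind familiar for
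GT without local updates (see, e.g., \cite{quadratic}). Take $n=2$, $m=1$,
$\frac12\le\lambda<1$, and
\[
 f_{1,2}(x)=\frac L2(x\pm1)^2,\qquad
 W=\frac12\begin{bmatrix}1-\lambda&1+\lambda\\1+\lambda&1-\lambda\end{bmatrix}.
\]
Choose $\gamma LT=s=\delta^2/\lambda^2\le1$. This step size exceeds the limit
in~\eqref{eq:step} by the factor $4/\lambda^2\le16$.

Put $\epsilon=\gamma L$. The pair formed by the first entries of $\hx^k$ and
$\eta\hy^k$ starts at $(0,\epsilon)$. At each iteration it is multiplied by
\[
 A(\mu)=\mu\begin{bmatrix}1&-1\\ \epsilon(\mu-1)&1-\epsilon\mu\end{bmatrix},
\]
where $\mu=-\lambda$ at a communication and $\mu=1$ otherwise. A full round
acts by $M=A(1)^{T-1}A(-\lambda)$. With $c=1-(1-\epsilon)^T$, multiplication
gives $\operatorname{tr}M=-2\lambda-\lambda^2c$, $\det M=\lambda^2(1-c)$ and
$M_{12}\ge\lambda$. Since $c\ge1-e^{-s}>s/2$,
\[
 \det(I+M)=\delta^2-2\lambda^2c<0 .
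\]
So $M$ has two distinct real eigenvalues, one of them below $-1$. Because
$M_{12}\ne0$, no eigenvector has first entry zero. Hence $(0,\epsilon)$ has a
nonzero component along the unstable eigenvector, and $\|\hx^{rT}\|$ grows
exponentially in $r$. The consensus bound of Theorem~\ref{thm:main} therefore
fails at this step size, for every $T$.

\section{Conclusions}\label{sec:concl}

Measured by the path length of a round, the disagreement in LU-GT obeys the
scalar relations~\eqref{eq:XY} and~\eqref{eq:path}, in which the period appears
only through the product $\eta T$. Summing them proves the main theorem
of~\cite{lugt} in the sharper form~\eqref{eq:better}, which has one factor of
$1/(1-\lambda)$ fewer in the heterogeneity term. Like the original, this is a
worst-case bound for exact gradients. It shows that local updates need not
increase the guaranteed number of communication rounds. Showing that they
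reduce it calls for further information, such as the similarity of the local
costs exploited in~\cite{wu}.

\end{document}
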